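\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\nn}{\mathsf n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Learning Equilibrium with Parametrized Deterministic Policies:\\ Instability of Actor--Critic Updates and\\ Global Convergence under Exponential Time Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether deterministic policy gradient with a parametrized policy learns the equilibrium of a continuous-time time-inconsistent control problem. For the usual update the answer is negative. In the Black--Scholes mean--variance problem with deterministic initial wealth, exact critics and a two-parameter affine class containing the equilibrium, the equilibrium is a saddle point once the horizon times the squared Sharpe ratio exceeds six. We then prove that multiplying the update at time $t$ by $e^{\lambda t}$, with $\lambda$ large, restores global convergence. We allow controlled diffusion, rewards depending on the initial time and state, and nonlinear functions of an expectation. We assume smooth data and a classical equilibrium whose advantage rate is strongly concave towards the equilibrium action. For bounded uniformly elliptic coefficients, a regular interior equilibrium and a log-Lipschitz initial density, one $\lambda$ serves all policies in a given Lipschitz ball. With restarts, an equilibrium in a smooth linear class is then learned to accuracy $\varepsilon$, without a model or a critic, from $Ce^{CT}\varepsilon^{-2-\iota}$ episodes for any $\iota>0$. Neither the exponent $2$ nor the exponential dependence on the horizon $T$ can be improved. For possibly degenerate dynamics with a bounded initial density, a complete single-loop actor--critic algorithm converges almost surely, with mean squared error $O(1/N)$ after $N$ episodes. This result requires linear classes, built on finitely many analytic spatial features, that contain the equilibrium policy and its critics.
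\end{abstract}

\section{Introduction}

Many criteria in finance and economics rank strategies differently at different dates. Non-exponential discounting, preferences anchored at the current state and the variance of terminal wealth are the standard examples. Since \citet{S55}, the usual solution concept has been an equilibrium among the successive selves of the agent. In diffusion models it is described by the extended Hamilton--Jacobi--Bellman (HJB) system of \citet{BKM17}, whose coefficients are rarely known in practice.

Continuous-time reinforcement learning aims to do without these coefficients. Building on the martingale approach of \citet{JZ22,JZ23} and the deterministic policy gradient (DPG) of \citet{CGZ25}, \citet{GHY26} proposed a two-stage algorithm called DPG-FPI. Its critics learn the auxiliary functions of the extended HJB system by fixed-point iteration, and its actor takes DPG steps in an auxiliary time-consistent problem. They prove convergence of the inner iteration and report accurate numerical results. They ask whether DPG can learn the equilibrium, and \citet{Z26} records the convergence of the full algorithm as open.

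The available guarantees concern other procedures. \citet{DDJ23} prove local convergence of policy iteration for a mean--variance problem. \citet{HYZ26} prove global convergence of model-based policy iteration, with entropy regularization and uncontrolled diffusion. In that setting, with a known diffusion coefficient, \citet{Z26} bounds the error of approximate minimizers of a model-free loss. Three difficulties separate these results from an algorithm with parametrized actor and critics.

\begin{itemize}
\item \textbf{No objective is being improved.} The auxiliary reward moves with the policy, so the actor does not follow the gradient of a fixed function. Updates of this kind can fail in games \citep{MRJS20}, and policy iteration can cycle in infinite-horizon time-inconsistent models \citep{CW26}.
\item \textbf{The selves share their parameters.} A step taken for an early self also changes the actions of later selves, so backward induction is unavailable. Even for time-consistent problems, global results usually work in function space \citep{RSZ23,ZL23}, or need a class that is closed under policy improvement or is a product over dates \citep{BR24}.
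\item \textbf{The critics are only approximate.} A class containing the auxiliary functions of the equilibrium need not contain those of the intermediate policies. With controlled diffusion, the actor moreover depends on their second derivatives.
\end{itemize}

\textbf{Our work.}\quad We show that the usual update can fail, and that a change of weights repairs it.

The failure occurs in the mean--variance example of \citet{GHY26} itself (Theorem \ref{thm:mv}). Let $\vartheta$ be the Sharpe ratio and let initial wealth be deterministic. For the class $\phi_1+\phi_2x$, which contains the equilibrium, the equilibrium is a saddle point of the exact actor update when $\vartheta^2T>6$. For a one-parameter affine class it is repelling when $\vartheta^2T>3/2$. No preconditioner removes the instability. It persists when the critics are learned together with the actor (Proposition \ref{prop:loop}).

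The repair is to weight the self at time $t$ by $e^{\lambda t}$. All our positive results assume a classical equilibrium at which each self, given the equilibrium continuation, faces a static problem that gradient ascent can solve; see \eqref{eq:conc}. None requires a short horizon or weak time-inconsistency.

For bounded uniformly elliptic models satisfying Assumption \ref{ass:ell}, the weighted DPG field is strongly monotone towards the equilibrium on a whole Lipschitz ball of policies (Theorem \ref{thm:mono}). The required $\lambda$ does not depend on the parametrization. Any linear class in the ball is therefore learned up to a fixed multiple of its approximation error, plus the error of the critics (Theorem \ref{thm:actor}). For smooth linear classes containing the equilibrium, an estimator that uses restarts but no critic gives sample complexity $Ce^{CT}\varepsilon^{-2-\iota}$ (Theorem \ref{thm:sample}). Proposition \ref{prop:lower} gives the lower bound $e^{2T}/(16T\varepsilon^2)$.

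We next weight the martingale conditions of the critics in the same way. The actor and all critics are updated together from one trajectory, with no restarts and no inner loop. This algorithm converges globally at rate $1/N$ (Theorem \ref{thm:loop}). The diffusion may be controlled and degenerate. The classes must be linear, built on finitely many analytic spatial features, and contain the equilibrium objects, but they need not contain the critics of any other policy.

In the mean--variance model, the exact threshold for local stability over all affine classes and horizons is $\lambda=\vartheta^2$. In general our threshold is not explicit. We do not treat replay buffers, networks far from their linearization, or problems whose concavity degenerates at the terminal time, such as the tracking example of \citet{GHY26}.

Several ingredients have a long history. Weighting players to make a game monotone is due to \citet{R65}. Exponential time weights are standard for backward equations \citep{EPQ97}, and priority for late dates underlies policy search by dynamic programming \citep{BKNS03}. Coercivity of on-policy temporal differences goes back to \citet{TV97}; see \citet{M26} for elliptic diffusions. The high-order differences in Section \ref{sec:free} follow \citet{PT90}. To our knowledge, the instability, the monotonicity estimate and the two model-free convergence theorems are new.

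Section \ref{sec:form} formulates the problem. Section \ref{sec:actor} studies the weighted actor, and Section \ref{sec:free} its sample complexity. Section \ref{sec:loop} treats the single-loop algorithm, and Section \ref{sec:mv} the mean--variance application.

\paragraph{Notations.} A dot denotes the inner product of vectors or of matrices. Polynomial growth refers to the space and action variables and is uniform in the time variables. For a function $v(t,x)$, $\|v\|_{\Lip}$ is its supremum norm plus its Lipschitz constant in $(t,x)$. We write $\Pi$ for Euclidean projection on the parameter set. Positive constants $c,C$ may change from line to line.

\section{Problem Formulations}\label{sec:form}

\subsection{Classical Problem Formulation}
The state takes values in $\R^n$ and follows
\[
dX_u=b(u,X_u,a_u)\,du+\sigma(u,X_u,a_u)\,dW_u .
\]
Put $\Sigma=\sigma\sigma^\top$ and $\cL^a=\partial_t+b(t,x,a)\cdot\partial_x+\frac12\Sigma(t,x,a)\cdot\partial_x^2$. A \emph{policy} is a continuous map $\mu$ from $[0,T]\times\R^n$ to a closed convex set $\A\subseteq\R^d$, Lipschitz in $x$ uniformly in $t$. The data are defined for all $a\in\R^d$, and exploratory actions may leave $\A$. With $a_u=\mu(u,X_u)$, define the auxiliary functions
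\[
f^\mu(t,x;s,y)=\E_{t,x}\Big[\int_t^Tr(s,y,u,X_u,a_u)\,du+F(s,y,X_T)\Big],\qquad g^\mu(t,x)=\E_{t,x}[X_T].
\]
The self at $(t,x)$ receives $J(t,x;\mu)=f^\mu(t,x;t,x)+G(x,g^\mu(t,x))$. A policy is an \emph{equilibrium} if no self gains, to first order in $h$, by deviating on $[t,t+h)$.

We collect the auxiliary functions in $U^\mu=(f^\mu,g^\mu)$ and set $\mathbf r=(r,0)$ and $\Lambda(x,z)=(1,\partial_zG(x,z))$. The generator acts on $(t,x)$ with $(s,y)$ frozen. Define
\begin{equation}\label{eq:adv}
\begin{aligned}
B^\mu(t,x,a;s,y)&=\mathbf r(s,y,t,x,a)+\cL^aU^\mu(t,x;s,y),\\
A^\mu(t,x,a)&=\Lambda(x,g^\mu(t,x))\cdot B^\mu(t,x,a;t,x).
\end{aligned}
\end{equation}
Both vanish at $a=\mu(t,x)$ by the Kolmogorov equation. The \emph{advantage rate} $A^\mu(t,x,a)$ is the first-order gain from a short deviation to $a$.

\begin{assumption}\label{ass:main}
(i) The functions $b,\sigma,r,F,G$ are smooth, and they and all their derivatives have polynomial growth. Moreover, $b$ and $\sigma$ are Lipschitz in $(x,a)$ uniformly in $t$.

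(ii) There is a policy $\mu^*$ such that $U^*:=U^{\mu^*}$ is $C^{1,2}$ in $(t,x)$, with derivatives of polynomial growth. For some $m>0$, the function $A^*:=A^{\mu^*}$ satisfies
\begin{equation}\label{eq:conc}
\partial_aA^*(t,x,a)\cdot(\mu^*(t,x)-a)\ge m|a-\mu^*(t,x)|^2,\qquad a\in\A .
\end{equation}
\end{assumption}

We write $g^*$ and $B^*$ for the other objects associated with $\mu^*$. By \eqref{eq:conc}, $A^*\le0$ on $\A$, which is the equilibrium condition of \citet{BKM17}. Condition \eqref{eq:conc} concerns the equilibrium only. It holds at every classical equilibrium if $b$ and $\Sigma$ are affine and $r$ is strongly concave in $a$. It also holds in the mean--variance problem. For the existence of Lipschitz equilibria with controlled diffusion and dependence on the initial time, see \citet{LMW26}.

\subsection{The Two-Stage Direction and Its Weighted Version}
The modified reward of \citet{GHY26}, evaluated at $(f,g)=(f^\mu,g^\mu)$, equals $A^\mu-\cL^aJ(\cdot;\mu)$. The value of $\mu$ in their auxiliary problem is thus $J(\cdot;\mu)$, and its advantage rate is $A^\mu$. Put
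\[
\Gamma^\mu(t,x)=\partial_aA^\mu(t,x,\mu(t,x)).
\]
Let $\rho$ be the law of $X_0$. States at time $t$ are drawn from a law $p^\mu_t$. Under \emph{on-policy sampling} this is the law of $X_t$ under $\mu$, and under \emph{restart sampling} it is $\rho$. For $\lambda\ge0$ set
\[
\langle v,v'\rangle_{\lambda,\mu}=\int_0^Te^{\lambda t}\int v\cdot v'\,dp^\mu_t\,dt ,
\]
with associated norm $\|\cdot\|_{\lambda,\mu}$. For a parametrized policy $\mu_\phi$, the \emph{weighted DPG direction} $D_\lambda(\phi)$ has components
\begin{equation}\label{eq:D}
D_\lambda(\phi)_i=\langle\Gamma^{\mu_\phi},\partial_{\phi_i}\mu_\phi\rangle_{\lambda,\mu_\phi}.
\end{equation}
Under on-policy sampling, $D_0$ is the direction in \citet[Theorem 3.1]{GHY26} with exact critics. The weight leaves the rewards, and hence the equilibrium, unchanged.

\section{Learning the Equilibrium Policy via Weighted DPG}\label{sec:actor}

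Fix $R>0$ and let $\mathcal M$ be the set of policies with $\|\mu\|_{\Lip}\le R$. The equilibrium advantage rate at $(t,x)$, as judged by the self at $(s,y)$, is
\[
Q^{s,y}(t,x,a)=\Lambda(y,g^*(s,y))\cdot B^*(t,x,a;s,y).
\]
Thus $Q^{t,x}(t,x,a)=A^*(t,x,a)$, and $Q^{s,y}$ vanishes at $a=\mu^*(t,x)$.

\begin{assumption}\label{ass:ell}
The set $\A$ is compact, $\mu^*\in\mathcal M$, and there is $L\ge m$ such that, for $a\in\A$ and $s\le t$:
\begin{enumerate}
\item[(i)] $b$, $\sigma$ and their derivatives up to order two are bounded by $L$, $\Sigma\ge L^{-1}I$, and $|\partial_z^2G|\le L$;
\item[(ii)] $|\partial_xg^*|+|\partial^2_xg^*|\le L$, $\ |\partial_aA^*(t,x,a)|\le L|a-\mu^*(t,x)|$, and
\[
|\partial_aQ^{s,y}(t,x,a)-\partial_aA^*(t,x,a)|\le L(|t-s|+|x-y|);
\]
\item[(iii)] $\rho$ has finite moments of all orders and a density, also written $\rho$, whose logarithm is $L$-Lipschitz.
\end{enumerate}
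\end{assumption}

Given (i), condition (ii) follows from the Schauder estimates, after enlarging $L$, when $\mu^*$ is interior and the derivatives of $r,F,G$ are bounded. It also holds in the mean--variance problem of Section \ref{sec:mv} when $\A$ is a compact interval in $(0,\infty)$ containing the equilibrium action.

\begin{theorem}\label{thm:mono}
Let Assumptions \ref{ass:main} and \ref{ass:ell} hold. There are $C$ and $\lambda_0$, depending only on $(n,d,m,L,R)$ and, under on-policy sampling, on $T$, with the following property. For all $\lambda\ge\lambda_0$, $\mu\in\mathcal M$ and $\|v\|_{\Lip}\le2R$, writing $\delta=\mu-\mu^*$ and omitting the subscripts $\lambda,\mu$,
\begin{align}
|\langle\Gamma^\mu-\partial_aA^*(\cdot,\mu),v\rangle|&\le C\lambda^{-1/4}\|\delta\|\,(\|\delta\|+\|v\|),\label{eq:key}\\
\langle\Gamma^\mu,v\rangle&\ge\frac m2\|\delta\|^2-\frac{2L^2}{m}\|\mu+v-\mu^*\|^2 .\label{eq:minty}
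\end{align}
\end{theorem}

The field $\partial_aA^*(\cdot,\mu)$ is the gradient of a supervised objective whose target is the unknown equilibrium. By \eqref{eq:key}, the weighted DPG field approximates it with a small \emph{relative} error, however far $\mu$ is from $\mu^*$.

We first recall some parabolic estimates, which hold uniformly over $\mu\in\mathcal M$. Write $b^\mu,\Sigma^\mu$ for the closed-loop coefficients and $P(t,x;u,z)$ for the transition density. Let
\[
\nn_s(x)=Ce^{Cs}s^{-n/2}e^{-|x|^2/(Cs)},
\]
where $C$ may again change from line to line. For $u-t\le1$, \citet[Theorem 1.2]{MPZ21} gives
\begin{equation}\label{eq:gauss}
|\partial_x^jP(t,x;u,z)|\le(u-t)^{-j/2}\,\nn_{u-t}(z-x),\qquad j=0,1,2 .
\end{equation}
The Chapman--Kolmogorov equation extends \eqref{eq:gauss} to all $u>t$, with constants independent of $T$. The same theorem gives a Gaussian lower bound for $P$ on $[0,T]$.

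Suppose that $q$ is continuous, and that $q(u,\cdot)$ and its local $\frac12$-H\"older seminorms have polynomial growth. Then the potential $w(t,x)=\int_t^T\!\int Pq\,dz\,du$ satisfies
\begin{equation}\label{eq:pot}
\partial_x^jw(t,x)=\int_t^T\Big(\int\partial_x^jP(t,x;u,z)\,q(u,z)\,dz\Big)du,\qquad j=1,2;
\end{equation}
see \citet[Chapter 1]{F64}. Since $\int\partial_x^jP\,dz=0$, the inner integral is $O((u-t)^{-3/4})$ times a polynomial in $|x|$. Finally, by the Schauder estimates, $U^\mu$ is $C^{1,2}$ in $(t,x)$. Its first two $x$-derivatives and their local $\frac12$-H\"older seminorms have polynomial growth in $(x,y)$.

\begin{lemma}\label{lem:dens}
Under Assumption \ref{ass:ell}, for $\mu\in\mathcal M$ the density $p_t$ of $p_t^\mu$ satisfies
\[
C^{-1}\rho\le p_t\le C\rho,\qquad |p_t(x)-p_t(z)|\le C|x-z|^{1/2}e^{L|x-z|}\rho(z).
\]
Under restart sampling, $C$ does not depend on $T$.
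\end{lemma}

\begin{proof}
We have $\rho(x)\le e^{L|x-z|}\rho(z)$, which settles restart sampling. Under on-policy sampling, $p_t(z)=\int\rho(x)P(0,x;t,z)\,dx$. The first claim follows from the Gaussian bounds, and it implies the second when $|x-z|\ge1$.

Fix $t$. Let $Z(u,x;z)$ be the density at $z-x$ of the centered Gaussian law with covariance $\int_u^t\Sigma^\mu(u',z)\,du'$. It\^o's formula for $Z(u,X_u;z)$, as $u\uparrow t$, gives the parametrix identity
\[
p_t(z)=\int\rho(x)Z(0,x;z)\,dx+\int_0^th_u(z)\,du,\qquad h_u(z)=\int p_u(x)H(u,x;z)\,dx,
\]
where $H=b^\mu(u,x)\cdot\partial_xZ+\frac12(\Sigma^\mu(u,x)-\Sigma^\mu(u,z))\cdot\partial_x^2Z$. Substituting $x=z-x'$ shows that the gradient of the first term is bounded by $C\rho(z)$. Since $\Sigma^\mu$ is Lipschitz,
\[
|H|\le(t-u)^{-1/2}\nn_{t-u}(z-x),\qquad|\partial_zH|\le(t-u)^{-1}\nn_{t-u}(z-x).
\]
Hence $|h_u|\le C(t-u)^{-1/2}\rho$ and $|\partial_zh_u|\le C(t-u)^{-1}\rho$. Taking the geometric mean of the two resulting bounds on increments, we get, for $|x-z|\le1$,
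\[
|h_u(x)-h_u(z)|\le C(t-u)^{-3/4}|x-z|^{1/2}\rho(z).
\]
This is integrable in $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Define the Volterra operator
\[
\mathcal Kh(t,x)=\int_t^T(u-t)^{-1/2}\int\nn_{u-t}(z-x)\,h(u,z)\,dz\,du .
\]
By Lemma \ref{lem:dens}, the square root of $e^{\lambda t}p_t(x)/(e^{\lambda u}p_u(z))$ is at most $Ce^{-\lambda(u-t)/2+L|x-z|/2}$. Young's convolution inequality therefore gives, for large $\lambda$,
\begin{equation}\label{eq:K}
\|\mathcal Kh\|\le C\|h\|\int_0^\infty s^{-1/2}e^{(C-\lambda/2)s}\,ds\le C\lambda^{-1/2}\|h\| .
\end{equation}

\emph{Step 1: decomposition.} Put $c_1=v\cdot\partial_ab(\cdot,\mu)$ and $c_2=\frac12v\cdot\partial_a\Sigma(\cdot,\mu)$. These functions are bounded and Lipschitz, and $|c_j|\le C|v|$. Let
\[
w^{s,y}=\Lambda(y,g^*(s,y))\cdot(U^\mu-U^*)(\cdot\,;s,y).
\]
By \eqref{eq:adv}, at the point $(t,x)$,
\begin{equation}\label{eq:dec}
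v\cdot\big(\Gamma^\mu-\partial_aA^*(\cdot,\mu)\big)=\sum_{j=1}^2c_j\cdot\partial_x^jw^{s,y}\Big|_{(s,y)=(t,x)}
+\big(\partial_zG(x,g^\mu)-\partial_zG(x,g^*)\big)\cdot\sum_{j=1}^2c_j\cdot\partial_x^jg^\mu .
\end{equation}
It\^o's formula for $U^*$ along the state controlled by $\mu$ shows that $w^{s,y}$ is the potential of
\[
q^{s,y}(u,z)=Q^{s,y}(u,z,\mu(u,z)).
\]
This function has the regularity needed in \eqref{eq:pot}. Indeed, subtracting $Q^{s,y}(u,z,\mu^*(u,z))=0$ removes the time derivative of $U^*$.

Let $q^\circ(u,z)=A^*(u,z,\mu(u,z))$. Integrating Assumption \ref{ass:ell}(ii) along the segment from $\mu^*$ to $\mu$ yields
\begin{equation}\label{eq:q}
|q^\circ|\le\tfrac L2|\delta|^2,\qquad|q^{t,x}-q^\circ|(u,z)\le L(u-t+|z-x|)\,|\delta(u,z)| .
\end{equation}
So the source splits into a part that is quadratic in $\delta$ and a part that vanishes where the kernel is singular.

\emph{Step 2: disagreement between selves.} By \eqref{eq:gauss} and \eqref{eq:q}, the contribution of $q^{t,x}-q^\circ$ to the first sum in \eqref{eq:dec} is at most $C|v|\,\mathcal K|\delta|$. By \eqref{eq:K}, its weighted integral is at most $C\lambda^{-1/2}\|v\|\|\delta\|$.

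\emph{Step 3: the quadratic part.} The inner integral in \eqref{eq:pot} for $q^\circ$ is the difference of those for $q^{t,x}$ and $q^{t,x}-q^\circ$. It is therefore $O((u-t)^{-3/4})$ times a polynomial in $|x|$. Since $\rho$ has all moments, we may exchange first the integrals in $x$ and $u$, and then those in $x$ and $z$. The contribution of $q^\circ$ becomes
\[
\sum_{j=1}^2\int_0^Te^{\lambda t}\int_t^T\!\int q^\circ(u,z)\Big[\int(p_tc_j)(t,x)\cdot\partial_x^jP(t,x;u,z)\,dx\Big]dz\,du\,dt .
\]
Now $\int\partial_x^jP\,dx=0$, because the derivative is taken in the variable of integration. We may thus replace $(p_tc_j)(t,x)$ by $(p_tc_j)(t,x)-(p_tc_j)(t,z)$. By Lemma \ref{lem:dens} and \eqref{eq:gauss}, the bracket is at most $C(u-t)^{-3/4}e^{C(u-t)}\rho(z)$. With \eqref{eq:q}, the whole contribution is bounded by
\[
C\|\delta\|^2\int_0^\infty s^{-3/4}e^{(C-\lambda)s}\,ds\le C\lambda^{-1/4}\|\delta\|^2 .
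\]

\emph{Step 4: the nonlinear expectation.} The difference $g^\mu-g^*$ is the potential of $\cL^\mu g^*$, and $|\cL^\mu g^*|\le C|\delta|$. Hence $|g^\mu-g^*|\le C\mathcal K|\delta|$. We claim that
\begin{equation}\label{eq:g}
|\partial_x^jg^\mu|\le C(1+\mathcal K|\delta|),\qquad j=1,2 .
\end{equation}
For fixed $t'=\min(t+1,T)$, the Markov property gives
\[
g^\mu(t,x)=x+\int_t^{t'}\!\!\int Pb^\mu\,dz\,du+\int P(t,x;t',z)\,(g^\mu(t',z)-z)\,dz .
\]
The first two terms have bounded derivatives, since $b^\mu$ is Lipschitz. The last vanishes if $t'=T$. Otherwise $t'-t=1$, and we split $g^\mu=g^*+(g^\mu-g^*)$. The function $g^*(t',z)-z$ is Lipschitz and contributes bounded derivatives. The remainder contributes at most $C\mathcal K|\delta|$, by its representation as a potential and \eqref{eq:gauss}. This proves \eqref{eq:g}.

The last term of \eqref{eq:dec} is therefore at most $C|v|\,\mathcal K|\delta|+C(\mathcal K|\delta|)^2$. Applying \eqref{eq:K} and collecting the three estimates proves \eqref{eq:key}.

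\emph{Step 5: monotonicity.} Increase $\lambda_0$ so that $C\lambda_0^{-1/4}\le m/8$, and put $e=\delta+v$. By \eqref{eq:conc} and Assumption \ref{ass:ell}(ii),
\[
\langle\partial_aA^*(\cdot,\mu),v\rangle\ge m\|\delta\|^2-L\|\delta\|\|e\| .
\]
Since $\|v\|\le\|\delta\|+\|e\|$, estimate \eqref{eq:key} gives $\langle\Gamma^\mu,v\rangle\ge\frac{3m}4\|\delta\|^2-\frac{9L}8\|\delta\|\|e\|$. Young's inequality yields \eqref{eq:minty}.
\end{proof}

Now let $\phi$ range over a compact convex set $\Theta$ of diameter $\mathsf d$. Call the class $(\mu_\phi)$ \emph{regular} if $\mu_\phi\in\mathcal M$ is continuously differentiable in $\phi$ and $\|\partial_\phi\mu_\phi\,(\phi'-\phi)\|_{\Lip}\le2R$ for all $\phi,\phi'\in\Theta$. Call it \emph{linear} if $\mu_\phi$ is affine in $\phi$. Every linear class contained in $\mathcal M$ is regular. For any fixed $\bar\phi\in\Theta$, put
\[
\mathcal E=\sup_{\phi\in\Theta}\|\mu_\phi+\partial_\phi\mu_\phi\,(\bar\phi-\phi)-\mu^*\|_{\lambda,\mu_\phi}.
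\]
For a linear class, this is just the error of approximating $\mu^*$ by $\mu_{\bar\phi}$.

Consider the iteration $\phi_{k+1}=\Pi(\phi_k+\alpha\widehat D_k)$. Conditionally on the past, suppose that $\widehat D_k$ estimates $D_\lambda(\phi_k)$ with bias at most $\beta$ and second moment at most $S^2$. The bias accounts for the error of any critic.

\begin{theorem}\label{thm:actor}
Let Assumptions \ref{ass:main} and \ref{ass:ell} hold, let the class be regular, and let $\lambda\ge\lambda_0$. From every $\phi_0\in\Theta$,
\begin{equation}\label{eq:avg}
\frac1N\sum_{k<N}\E\|\mu_{\phi_k}-\mu^*\|^2_{\lambda,\mu_{\phi_k}}\le\frac{4L^2}{m^2}\mathcal E^2+\frac1m\Big(\frac{\mathsf d^2}{\alpha N}+\alpha S^2+2\beta\mathsf d\Big).
\end{equation}
Suppose in addition that the class is linear, that $\mu_{\phi^*}=\mu^*$ for some $\phi^*\in\Theta$, and that $\|\mu_\phi-\mu^*\|_{\lambda,\mu_\phi}^2\ge\kappa|\phi-\phi^*|^2$ on $\Theta$ for some $\kappa>0$. Then, for $\alpha m\kappa\le2$,
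\begin{equation}\label{eq:last}
\E|\phi_N-\phi^*|^2\le\Big(1-\frac{\alpha m\kappa}2\Big)^N\mathsf d^2+\frac{4\beta^2}{m^2\kappa^2}+\frac{2\alpha S^2}{m\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:minty} with $v=\partial_\phi\mu_\phi\,(\bar\phi-\phi)$, so that $\langle\Gamma^{\mu_\phi},v\rangle=D_\lambda(\phi)\cdot(\bar\phi-\phi)$. Put $z_k=|\phi_k-\bar\phi|$. Since $\Pi$ is nonexpansive,
\[
\E[z_{k+1}^2\mid\text{past}]\le z_k^2-\alpha m\|\mu_{\phi_k}-\mu^*\|^2+\frac{4\alpha L^2}m\mathcal E^2+2\alpha\beta z_k+\alpha^2S^2 .
\]
Summation gives \eqref{eq:avg}. For \eqref{eq:last}, take $\bar\phi=\phi^*$, so that $\mathcal E=0$. Use $2\beta z_k\le\frac{m\kappa}2z_k^2+\frac{2\beta^2}{m\kappa}$ and iterate.
\end{proof}

\begin{remark}
By Lemma \ref{lem:dens}, the norms in \eqref{eq:avg} dominate a multiple of the unweighted $L^2(dt\otimes\rho)$ norm. For a linear class, \eqref{eq:minty} also excludes spurious stationary points. If $D_\lambda(\phi)\cdot(\phi'-\phi)\le0$ for all $\phi'\in\Theta$, then
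\[
\|\mu_\phi-\mu^*\|_{\lambda,\mu_\phi}\le\frac{2L}m\min_{\phi'\in\Theta}\|\mu_{\phi'}-\mu^*\|_{\lambda,\mu_\phi}.
\]
\end{remark}

\section{Model-free Learning without Critics}\label{sec:free}

We now construct $\widehat D_k$ from trajectories alone, under restart sampling. The learner knows $F$ and $G$, may start an episode at any $(t,x)$, and observes the path and the running reward of the self at $(t,x)$. No parametric model is assumed for $b$, $\sigma$, $r$ or the auxiliary functions.

Fix an integer $q\ge2$. Choose $c_0,\dots,c_q$ such that $\sum_ic_i\,i^l=\mathbf 1_{\{l=1\}}$ for $0\le l\le q$. Given $\mu=\mu_\phi$ and a small $\eta\in(0,1/q]$, proceed as follows.
\begin{enumerate}
\item Draw $t$ with density $\pi(t)=(4T(T-t))^{-1/2}$, draw $x\sim\rho$, and draw $(i,j,l)$ uniformly from $\{0,\dots,q\}^2\times\{1,\dots,d\}$. Put $h=\eta(T-t)$.
\item Run $\mu$ independently from $(t,x)$. Let $\bar X$ be the average of $\lceil\eta^{-2}\rceil$ terminal states, and let $X^1,\dots,X^{q-1}$ be further terminal states. Set
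\[
\widehat G_z=\sum_{p=0}^{q-1}\frac1{p!}\,\partial_z^{p+1}G(x,\bar X)[X^1-\bar X,\dots,X^p-\bar X].
\]
\item Run one more episode from $(t,x)$. Use $\mu+i\eta\mathbf e_l$ until time $t+jh$ and $\mu$ afterwards, where $\mathbf e_l$ is the $l$th unit vector. Record
\[
Y=\int_t^Tr(t,x,u,X_u,a_u)\,du+F(t,x,X_T)-F(t,x,x)+\widehat G_z\cdot(X_T-x).
\]
\item Return $\displaystyle\widehat D=\frac{d(q+1)^2c_ic_j\,e^{\lambda t}}{\pi(t)\,\eta h}\;Y\;\partial_\phi\mu_\phi(t,x)^\top\mathbf e_l$.
\end{enumerate}

\begin{theorem}\label{thm:sample}
Let Assumptions \ref{ass:main} and \ref{ass:ell} hold, let $T\ge1$, and use restart sampling with $\lambda=\lambda_0$. Suppose that all derivatives of $b$ and $\sigma$ are bounded for $a$ in a neighborhood of $\A$. Let $(\mu_\phi)$ be a linear class in $\mathcal M$ whose features are smooth with bounded derivatives. Fix $\iota>0$ and $\varepsilon\in(0,1)$. For suitable $q,\eta,\alpha,N$, the following hold.
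\begin{enumerate}
\item[(i)] The left side of \eqref{eq:avg} is at most $4L^2\mathcal E^2/m^2+\varepsilon^2$ after $Ce^{CT}\varepsilon^{-4-\iota}$ episodes.
\item[(ii)] Under the hypotheses of \eqref{eq:last}, $\E|\phi_N-\phi^*|^2\le\varepsilon^2$ after $Ce^{CT}\varepsilon^{-2-\iota}$ episodes.
\end{enumerate}
Here $C$ depends on $\iota$, $\mathsf d$, the dimensions, the bounds on the data and features, the moments of $\rho$, the constants $m,L,R$, and in (ii) on $\kappa$. It does not depend on $T$ or $\varepsilon$.
\end{theorem}

\begin{proof}
Write $C_T$ for constants of the form $Ce^{CT}$. By Theorem \ref{thm:mono}, $e^{\lambda_0T}\le C_T$. In this proof, each $O(\cdot)$ hides $C_T$ times a polynomial in $|x|$, and also in $|\widehat G_z|$ when we condition on it. Differentiation of the stochastic flow \citep[Chapter 4]{K90} and Gronwall's inequality bound each $x$-derivative of $U^\mu$ by $C_T$ times a polynomial. The Kolmogorov equation then does the same for time derivatives.

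Given $\bar X$, the mean of $\widehat G_z$ is the Taylor polynomial of degree $q-1$ of $\partial_zG(x,\cdot)$ at $\bar X$, evaluated at $g^\mu(t,x)$. The $L^p$ norms of $\bar X-g^\mu(t,x)$ are $O(\eta)$. Hence $\widehat G_z$ estimates $\partial_zG(x,g^\mu(t,x))$ with bias $O(\eta^q)$, and its moments are $O(1)$.

Condition on $(t,x,i,j,l)$ and $\widehat G_z$. By It\^o's formula for $U^\mu$, the mean of $Y$ equals a term independent of $(i,j)$ plus
\[
(1,\widehat G_z)\cdot\E\int_t^{t+jh}B^\mu\big(u,X_u,\mu(u,X_u)+i\eta\mathbf e_l;t,x\big)\,du .
\]
Repeated use of Dynkin's formula expands this as $\sum_{p=1}^q(jh)^p\gamma_p/p!+O(h^{q+1})$. The coefficients $\gamma_p$ do not depend on $j$, and
\[
\gamma_1=(1,\widehat G_z)\cdot B^\mu(t,x,\mu(t,x)+i\eta\mathbf e_l;t,x).
\]
Applying $h^{-1}\sum_jc_j$ leaves $\gamma_1+O(h^q)$. Applying $\eta^{-1}\sum_ic_i$ then gives
\[
(1,\widehat G_z)\cdot\partial_{a_l}B^\mu(t,x,\mu(t,x);t,x)+O(\eta^{q-1}).
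\]
Averaging over the remaining variables shows that we may take $\beta=C_T\eta^{q-1}$.

Next, $\E[Y^2\mid t,x]=O(T-t)$, because $X_T-x$ has $L^p$ norms $O(\sqrt{T-t})$. Therefore
\[
\E|\widehat D|^2\le C_T\eta^{-4}\int_0^T\frac{dt}{\pi(t)(T-t)}\le C_T\eta^{-4}=:S^2 .
\]

Each step uses at most $C\eta^{-2}$ episodes. Take $\alpha=\varepsilon^2\eta^4/C_T$. For (ii), choose $\eta^{q-1}=\varepsilon/C_T$ and $N$ of order $C_T\alpha^{-1}\log(2/\varepsilon)$ in \eqref{eq:last}. The total cost is $C_T\varepsilon^{-2-6/(q-1)}\log(2/\varepsilon)$. For (i), choose $\eta^{q-1}=\varepsilon^2/C_T$ and $N$ of order $C_T/(\alpha\varepsilon^2)$ in \eqref{eq:avg}. The total cost is $C_T\varepsilon^{-4-12/(q-1)}$. Finally, take $q$ large.
\end{proof}

The weight introduces a factor that is exponential in $T$. No algorithm can avoid such a factor under these assumptions.

\begin{proposition}\label{prop:lower}
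For $T\ge1$ there is a family of problems indexed by $\phi^*\in[-1,1]$, satisfying the hypotheses of Theorem \ref{thm:sample}(ii) with constants independent of $T$, with the following property. If an algorithm uses $N$ episodes and achieves $\E|\widehat\phi-\phi^*|^2\le\varepsilon^2\le1/4$ for every $\phi^*$, then $N\ge e^{2T}/(16T\varepsilon^2)$.
\end{proposition}

\begin{proof}
Take $n=d=1$, $\A=[-2,2]$, any $\rho$ as in Assumption \ref{ass:ell}(iii), and
\[
dX=(a+\phi^*e^{-T})\,dt+dW,\qquad r=-a^2/2,\qquad F(s,y,x)=(x-y)^2/2,\qquad G=0 .
\]
Let $\mu_\phi(t)=\phi(e^{-t}-e^{-T})$ for $\phi\in[-1,1]$. Under $\mu^*=\mu_{\phi^*}$ we have $g^*=x+\mu^*(t)$ and $\partial_aQ^{s,y}=\mu^*(t)-a+x-y$. All the hypotheses therefore hold uniformly in $T\ge1$.

Compare $\phi^*=2\varepsilon$ with $\phi^*=-2\varepsilon$. By Markov's inequality, the sign of $\widehat\phi$ is correct with probability at least $3/4$ in each case. The two laws of the data are thus at total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$. By Girsanov's theorem it is at most $8NT\varepsilon^2e^{-2T}$, however the actions and restarts are chosen.
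\end{proof}

\section{Model-free Single-Loop Actor--Critic Algorithm}\label{sec:loop}

We now learn the critics through their martingale conditions, together with the actor. Assumption \ref{ass:ell} is not used in this section. By \eqref{eq:adv}, it suffices to approximate the policy, $U$ and $B$. We use structured approximations $\mu_\phi$, $U_\xi=(f_\xi,g_\xi)$ and $B_\zeta$.

\begin{assumption}\label{ass:loop}
(i) The parameter $\theta=(\phi,\xi,\zeta)$ ranges over a product of three compact convex sets. Each of $\mu_\phi(t,x)$, $U_\xi(t,x;s,y)$ and $B_\zeta(t,x,a;s,y)$ is a finite sum $\sum_i\gamma_i(t)\psi_i$. The coefficients $\gamma_i$ are smooth in $t$ and affine in the parameter. The $\psi_i$ are fixed smooth functions of the remaining variables, real-analytic in $x$, and they and all their derivatives have polynomial growth. The affine maps $\phi\mapsto\mu_\phi$, $\xi\mapsto U_\xi$ and $\zeta\mapsto\partial_aB_\zeta$ are injective.

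(ii) The $\mu_\phi$ are policies with a common Lipschitz constant in $x$, the function $g_\xi$ does not depend on $(s,y)$, and $U_\xi(T,x;s,y)=(F(s,y,x),x)$.

(iii) Some $\theta^*$ in the parameter set satisfies $\mu_{\phi^*}=\mu^*$, $U_{\xi^*}=U^*$ and $\partial_aB_{\zeta^*}=\partial_aB^*$.

(iv) The initial state $X_0$ has a bounded density and moments of all orders.
\end{assumption}

Fix an exploration level $\sigma_e>0$ and a grid $t_j=j\Delta$ of $[0,T]$. In each episode, draw $s$ uniformly on $[0,T]$, a standard Gaussian $y$, and variables $\chi_j,\chi_j'\sim\mathcal N(0,\sigma_e^2I)$, all independent. Apply
\[
a_t=\mu_\phi(t,X_t)+\chi_j,\qquad t\in[t_j,t_{j+1}),
\]
and observe the path and the rewards $r(s,y,t,X_t,a_t)$. Suppressing $(s,y)$, form the increments
\[
M_j=U_\xi(t_{j+1},X_{t_{j+1}})-U_\xi(t_j,X_{t_j})+\int_{t_j}^{t_{j+1}}\big[\mathbf r(t,X_t,a_t)-B_\zeta(t,X_t,a_t)+B_\zeta(t,X_t,\mu_\phi)\big]dt .
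\]
The three update directions are
\begin{align*}
\widehat D^\xi&=\sum_je^{\lambda t_j}\,\partial_\xi U_\xi(t_j,X_{t_j})^\top M_j,\\
\widehat D^\zeta&=\sum_je^{\lambda t_j}\big[\partial_\zeta B_\zeta(t_j,X_{t_j},\mu_\phi+\chi_j)-\partial_\zeta B_\zeta(t_j,X_{t_j},\mu_\phi+\chi'_j)\big]^\top M_j,\\
\widehat D^\phi&=\int_0^Te^{\lambda t}\,\partial_\phi\mu_\phi(t,X_t)^\top\,\partial_a\big[\Lambda(X_t,g_\xi(t,X_t))\cdot B_\zeta(t,X_t,a;t,X_t)\big]_{a=\mu_\phi(t,X_t)}\,dt .
\end{align*}
After episode $k$, all parameters move at once:
\begin{equation}\label{eq:alg}
\theta_{k+1}=\Pi\big(\theta_k+\alpha_k(\widehat D^\phi,\widehat D^\xi,\widehat D^\zeta)\big).
\end{equation}
This is a version of DPG-FPI with one inner iteration per episode and built-in terminal conditions. It differs from the original in the weight, in combining the advantage rates through \eqref{eq:adv}, and in centering the test function of $B_\zeta$ at a second action that is never executed. It uses no target networks or replay buffer.

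\begin{theorem}\label{thm:loop}
Let Assumptions \ref{ass:main} and \ref{ass:loop} hold. There is $\lambda_1$ such that, for every $\lambda\ge\lambda_1$, there are $\Delta_0,\gamma>0$ with the following property. For every $\Delta\le\Delta_0$ and every initial parameter:
\begin{enumerate}
\item[(i)] if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $\theta_k\to\theta^*$ almost surely;
\item[(ii)] if $\alpha_k=\alpha/(k+1)$ with $\alpha\ge1/\gamma$, then $\E|\theta_N-\theta^*|^2\le C/N$, with $C$ independent of $\Delta$.
\end{enumerate}
\end{theorem}

In particular, neither the fixed exploration level nor the fixed mesh biases the limit.

For the proof, put $\delta=\mu_\phi-\mu^*$, $u=U_\xi-U^*$ and $e=B_\zeta-B_{\zeta^*}$. At each time $t$, the functions $\delta$ and $u$ lie in fixed finite-dimensional spaces. So does $e$, regarded modulo functions independent of $a$. Fix norms on these three spaces, and write $|\delta|_t,|u|_t,|e|_t$ for the norms at time $t$. For fresh independent copies $\chi,\chi'$ of the exploration noise, put
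\[
\widetilde e(t,x)=e(t,x,\mu_\phi+\chi)-e(t,x,\mu_\phi+\chi').
\]

\begin{lemma}\label{lem:exc}
Uniformly in $t$, $\theta$ and $\Delta$, all moments of $X_t$ are bounded, and
\[
\E|\delta(t,X_t)|^2\ge c|\delta|_t^2,\qquad\E|u(t,X_t)|^2\ge c|u|_t^2,\qquad\E|\widetilde e(t,X_t)|^2\ge c|e|_t^2 .
\]
\end{lemma}

\begin{proof}
The moment bounds follow from linear growth. Given the exploration noise, the closed-loop coefficients are smooth in $x$ with uniformly bounded first derivatives. Hence $x\mapsto X^x_t$ is injective and continuously differentiable \citep[Chapter 4]{K90}. Its Jacobian determinant $\mathcal J_t(x)$ solves a scalar linear equation with bounded coefficients, so $\E\,\mathcal J_t(x)^{-1}\le C$. By the Cauchy--Schwarz inequality and a change of variables, for $h\ge0$,
\[
\E h(X_t)\le\E\Big[\Big(\int h(X_t^x)^2\mathcal J_t(x)\,dx\Big)^{1/2}\Big(\int\frac{\rho(x)^2}{\mathcal J_t(x)}\,dx\Big)^{1/2}\Big]\le C\|h\|_{L^2(\R^n)}.
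\]
The laws of $X_t$ are thus tight, and each of their weak limits is absolutely continuous.

Suppose that one of the three inequalities fails. Choose elements of norm one whose expectations tend to zero. Along a subsequence, the elements converge, the functions $\mu_\phi(t,\cdot)$ converge locally uniformly, and the laws converge weakly. By Fatou's lemma, the limiting expectation is zero. The variables $(s,y,\chi,\chi')$ have full support. So, for $x$ in a set of positive Lebesgue measure, the limiting element vanishes or, in the third case, is independent of $a$. By analyticity the same holds for all $x$. This contradicts the normalization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loop}]
Write $\|u\|^2=\int_0^Te^{\lambda t}|u|_t^2\,dt$, and likewise for $\delta$ and $e$. Let $D^\phi,D^\xi,D^\zeta$ be the means of the directions at a fixed $\theta$. The constants $c,C$ below do not depend on $\lambda$, $\Delta$ or $\theta$.

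\emph{Step 1: the drift of the increments.} By It\^o's formula, $M_j$ is a stochastic integral plus $\int_{t_j}^{t_{j+1}}\mathcal D(t,X_t,\chi_j)\,dt$, where
\begin{equation}\label{eq:drift}
\mathcal D(t,x,\chi)=\cL^{\mu_\phi+\chi}u-e(t,x,\mu_\phi+\chi)+e(t,x,\mu_\phi)+B^*(t,x,\mu_\phi).
\end{equation}
Recall that $B^*$ vanishes at $\mu^*$. Hence $u$, $\widetilde e$, $\mathcal D$ and their first derivatives in $(t,x)$ are bounded by $C|\theta-\theta^*|$ times a polynomial in $(|x|,|y|,|\chi|,|\chi'|)$. The increments of $X$ over one cell have $L^p$ norms $O(\sqrt\Delta)$. In the products below we may therefore exchange the arguments $(t_j,X_{t_j})$ and $(t,X_t)$, at a total cost of at most
\[
\mathrm{err}=Ce^{\lambda T}\sqrt\Delta\,|\theta-\theta^*|^2 .
\]

\emph{Step 2: the critic $U_\xi$.} Up to err, $(\xi-\xi^*)\cdot D^\xi$ equals $\E\int_0^Te^{\lambda t}u\cdot\mathcal D\,dt$. Since $u(T,\cdot)=0$, It\^o's formula for $e^{\lambda t}|u(t,X_t)|^2$ gives
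\begin{equation}\label{eq:coer}
\E\int_0^Te^{\lambda t}u\cdot\cL^{a_t}u\,dt=-\frac12\E|u(0,X_0)|^2-\frac12\E\int_0^Te^{\lambda t}\big(\lambda|u|^2+|\partial_xu\,\sigma|^2\big)dt .
\end{equation}
The other terms in \eqref{eq:drift} have $L^2$ norm at most $C(|e|_t+|\delta|_t)$. By Lemma \ref{lem:exc},
\begin{equation}\label{eq:i1}
(\xi-\xi^*)\cdot D^\xi\le-c\lambda\|u\|^2+C\|u\|(\|e\|+\|\delta\|)+\mathrm{err}.
\end{equation}

\emph{Step 3: the critic $B_\zeta$.} The pair $(\chi_j,\chi_j')$ is independent of $X_{t_j}$. First freeze $\mathcal D$ at $(t_j,X_{t_j})$ and replace the pair by a fresh one, $(\chi,\chi')$. Then return to $(t,X_t)$. Up to err, $(\zeta-\zeta^*)\cdot D^\zeta$ equals $\int_0^Te^{\lambda t}\E[\widetilde e\cdot\mathcal D(t,X_t,\chi)]\,dt$. Exchanging $\chi$ and $\chi'$ gives
\[
\E[\widetilde e\cdot\mathcal D(\chi)]=\tfrac12\E\big[\widetilde e\cdot(\mathcal D(\chi)-\mathcal D(\chi'))\big]
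=\tfrac12\E\big[\widetilde e\cdot\big((\cL^{\mu_\phi+\chi}-\cL^{\mu_\phi+\chi'})u-\widetilde e\big)\big].
\]
Both $\partial_tu$ and $B^*(\cdot,\mu_\phi)$ have cancelled. Only spatial derivatives of $u$ remain, and their $L^2$ norms are at most $C|u|_t$. Hence
\begin{equation}\label{eq:i2}
(\zeta-\zeta^*)\cdot D^\zeta\le-c\|e\|^2+C\|e\|\|u\|+\mathrm{err}.
\end{equation}

\emph{Step 4: the actor.} The action derivative in $\widehat D^\phi$ differs from $\partial_aA^*(t,X_t,\mu_\phi)$ by at most $C(|e|_t+|u|_t)$ times a polynomial in $|X_t|$. By \eqref{eq:conc} and Lemma \ref{lem:exc},
\begin{equation}\label{eq:i3}
(\phi-\phi^*)\cdot D^\phi\le-c\|\delta\|^2+C\|\delta\|(\|e\|+\|u\|).
\end{equation}

\emph{Step 5: a joint Lyapunov function.} By Young's inequality, there is $C_1$ such that the right sides of \eqref{eq:i1}, \eqref{eq:i2} and \eqref{eq:i3}, apart from err, are at most
\[
-\tfrac{c\lambda}2\|u\|^2+\tfrac{C_1}\lambda(\|e\|^2+\|\delta\|^2),\qquad-\tfrac c2\|e\|^2+C_1\|u\|^2,\qquad-\tfrac c2\|\delta\|^2+C_1(\|e\|^2+\|u\|^2).
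\]
Multiply the second by $\omega=2(C_1+c)/c$ and add the three. For $\lambda\ge\lambda_1$, with $\lambda_1$ large, the sum is at most $-\frac c4(\|u\|^2+\|e\|^2+\|\delta\|^2)$. By the injectivity in Assumption \ref{ass:loop}(i), this is at most $-2\gamma\mathcal V(\theta)$ for some $\gamma>0$, where
\[
\mathcal V(\theta)=|\phi-\phi^*|^2+|\xi-\xi^*|^2+\omega|\zeta-\zeta^*|^2 .
\]
Choose $\Delta_0$ so that $(1+\omega)\,\mathrm{err}\le\gamma\mathcal V(\theta)$ for $\Delta\le\Delta_0$.

By It\^o's isometry, the second moments of the directions are bounded uniformly in $\theta$ and $\Delta$. The projection acts separately on the three blocks and is nonexpansive on each. Therefore
\[
\E[\mathcal V(\theta_{k+1})\mid\text{past}]\le(1-2\gamma\alpha_k)\mathcal V(\theta_k)+C_\lambda\alpha_k^2 .
\]
The almost-supermartingale theorem of \citet{RS71} shows that $\mathcal V(\theta_k)$ converges and that $\sum\alpha_k\mathcal V(\theta_k)<\infty$ almost surely. This gives (i). For (ii) we have $2\gamma\alpha_k\ge2/(k+1)$, and the bound follows by induction on $k$.
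\end{proof}

\section{Financial Application: Mean--Variance Portfolio Management}\label{sec:mv}

Consider a Black--Scholes market with zero interest rate and Sharpe ratio $\vartheta>0$, and let $a$ be the dollar volatility of the portfolio. Measure time in units of $\vartheta^{-2}$ and wealth in units of the inverse risk aversion. After rescaling $a$, the problem becomes
\[
dX_t=a_t(dt+dW_t),\qquad J=\E_{t,x}[X_T]-\tfrac12\operatorname{Var}_{t,x}(X_T).
\]
Thus $T$ and $\lambda$ below stand for $\vartheta^2T$ and $\lambda/\vartheta^2$ in the original units. Here $r=0$, $F=x-x^2/2$ and $G=z^2/2$. The equilibrium of \citet{BC10} is $\mu^*=1$, with $g^*=x+T-t$ and $A^*=-(a-1)^2/2$. In particular, Assumption \ref{ass:main} holds with $\A=\R$.

We use on-policy sampling. Let $X_0$ have mean $x_0$, variance $\nu_0\ge0$ and moments of all orders. A positive definite matrix $\mathsf P$ represents any preconditioner or choice of relative learning rates.

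\begin{theorem}\label{thm:mv}
\begin{enumerate}
\item[(i)] Let $\mu_\phi=\phi_1+\phi_2x$ and $T^2>6T+12\nu_0$. For every $\mathsf P$, the equilibrium parameter $\phi^*=(1,0)$ is a saddle point of $\dot\phi=\mathsf PD_0(\phi)$. For all small $\alpha>0$, the iteration $\phi_{k+1}=\phi_k+\alpha\mathsf PD_0(\phi_k)$ converges to $\phi^*$ only from a Lebesgue-null set of initial points.
\item[(ii)] Let $\mu_\phi=1+\phi\,(x-x_0-T)$ and $2T^2>3T+6\nu_0$. For any positive step sizes, the iteration $\phi_{k+1}=\phi_k+\alpha_kD_0(\phi_k)$ does not converge to $\phi^*=0$ unless some iterate equals $0$.
\item[(iii)] Let $\lambda\ge1$. Consider any $T$, any $\mathsf P$, and any linear class containing $\mu^*$ whose policies are affine in $x$ and whose features are linearly independent. Then the equilibrium is locally exponentially stable for $\dot\phi=\mathsf PD_\lambda(\phi)$. If $0\le\lambda<1$, $\nu_0=0$ and $T$ is large, it is repelling for some such class.
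\end{enumerate}
\end{theorem}

\begin{proof}
Write $V=J(\cdot;\mu)=f^\mu+(g^\mu)^2/2$ and $g=g^\mu$. From \eqref{eq:adv},
\[
\Gamma^\mu=V_x+\mu\,(V_{xx}-g_x^2),\qquad V(t,x)=x+\E_{t,x}\int_t^T\big(\mu-\tfrac12\mu^2g_x^2\big)(u,X_u)\,du .
\]
Let $\mu=1+\epsilon v$ with $v$ affine in $x$, and put $K_v(t)=\int_t^T\partial_xv(u)\,du$. Then $g$ is affine in $x$, with $g_x=e^{\epsilon K_v}$, and $V$ is quadratic in $x$. The integrand above is $\frac12-\epsilon K_v(u)+O(\epsilon^2)$, and its first-order term does not depend on the state. Hence $V_x=1+O(\epsilon^2)$ and $V_{xx}=O(\epsilon^2)$, so that
\[
\Gamma^{1+\epsilon v}=-\epsilon(v+2K_v)+O(\epsilon^2).
\]
All remainders are polynomials in $x$ of bounded degree with coefficients $O(\epsilon^2)$. Since $\Gamma^{\mu^*}=0$, the change in the state law does not enter at first order. For features $v_i$, the Jacobian of $D_\lambda$ at $\phi^*$ is therefore $-H$, where
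\begin{equation}\label{eq:H}
H_{ij}=\E\int_0^Te^{\lambda t}\,v_i\,(v_j+2K_{v_j})(t,X^*_t)\,dt,\qquad X^*_t=X_0+t+W_t .
\end{equation}

(i) Let $\tau$ be independent and uniform on $[0,T]$, and put $Z=X^*_\tau$. For the features $(1,x)$ and $\lambda=0$,
\[
\frac{\det H}{T^2}=\operatorname{Cov}\big(Z,\,Z+2(T-\tau)\big)=\Big(\nu_0+\frac T2+\frac{T^2}{12}\Big)-\frac{T^2}6<0 .
\]
So $-\mathsf PH$ has one positive and one negative eigenvalue.

The map $D_0$ is real-analytic, since it is computed from linear ordinary differential equations whose coefficients are polynomial in $\phi$. For small $\alpha$, the iteration map is a local diffeomorphism at $\phi^*$ with a hyperbolic saddle there. By the stable manifold theorem, every orbit converging to $\phi^*$ eventually lies on a fixed $C^1$ curve. The Jacobian determinant of the map is analytic and not identically zero, so preimages of null sets are null. This proves (i).

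For the other parts, write $v=\ell(t)-K'(t)(x-x_0-t)$ with $K=K_v$, so that $K(T)=0$. The quadratic form of \eqref{eq:H} is
\begin{align}
H[v]&=\int_0^Te^{\lambda t}\big[(\ell+K)^2+(\nu_0+t)K'^2-K^2\big]dt\notag\\
&=\int_0^Te^{\lambda t}\big[(\ell+K)^2+(\nu_0+t)(K'+\lambda K)^2+(\lambda-1)K^2\big]dt+\lambda\nu_0K(0)^2 .\label{eq:hardy}
\end{align}
The second line follows by integrating $(\nu_0+t)e^{\lambda t}(K^2)'$ by parts.

(ii) Here $K=T-t$ and $\ell=-K$, so $H=\nu_0T+T^2/2-T^3/3<0$. Thus $\phi D_0(\phi)>0$ for small $\phi\ne0$, and a step from such a point increases $|\phi|$.

(iii) If $\lambda\ge1$, then \eqref{eq:hardy} is nonnegative. It vanishes only if $K'+\lambda K=0$ and $\ell=-K$, which forces $v=0$. So $H$ has a positive definite symmetric part, and $(\phi-\phi^*)^\top\mathsf P^{-1}(\phi-\phi^*)$ decays exponentially near $\phi^*$.

If $0<\lambda<1$ and $\nu_0=0$, take $K=e^{-\lambda t}-e^{-\lambda T}$ and $\ell=-K$. As $T\to\infty$, \eqref{eq:hardy} tends to $-(1-\lambda)/\lambda<0$. The equilibrium is then repelling for the class $1+\phi v$. The case $\lambda=0$ is covered by (ii).
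\end{proof}

\begin{remark}
The mechanism is simple. If later selves raise their exposure with wealth, they amplify the risk taken by earlier selves, who then want to invest less. Early selves tend to be poor, so the actor attributes this wish to low wealth and raises the slope again. With Sharpe ratio $1/2$ and deterministic initial wealth, the thresholds in (i) and (ii) are $24$ and $6$ years. The policies in the mean--variance experiment of \citet{GHY26} do not depend on wealth. There $K=0$, so this effect is absent.
\end{remark}

Finally, we compare the weighted and unweighted versions of the same complete algorithm. Let $\mathcal P$ be the space of polynomials in $(t,x)$ of degree at most two, and let $\mathcal U=((T-t)\mathcal P)^2$. Use
\begin{equation}\label{eq:classes}
\mu_\phi=\phi_1+\phi_2x,\qquad U_\xi\in(F,x)+\mathcal U,\qquad B_\zeta\in(a\mathcal P+a^2\mathcal P)^2 ,
\end{equation}
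with parameter sets containing $\theta^*$ in their interior. If $X_0$ has a bounded density, Assumption \ref{ass:loop} holds. So \eqref{eq:alg} converges globally for large $\lambda$ and small $\Delta$.

\begin{proposition}\label{prop:loop}
For the classes \eqref{eq:classes}, let $\lambda=0$ and $T^2>6T+12\nu_0$. Let $\mathsf J$ be the Jacobian at $\theta^*$ of the mean direction in \eqref{eq:alg}. For every small $\sigma_e>0$ and all sufficiently small $\Delta$, the matrix $\mathsf P\mathsf J$ has a positive eigenvalue for every positive definite $\mathsf P$.
\end{proposition}

\begin{proof}
It suffices to show that $\det(-\mathsf J)<0$. Then $\det(zI-\mathsf{PJ})$ is negative at $z=0$ and positive for large $z$.

The drift \eqref{eq:drift} and the integrand of the actor vanish at $\theta^*$. So $\mathsf J$ is obtained by linearizing them under the state law at $\theta^*$. As $\Delta\to0$, the moments of $X_t$ converge to those of $X_0+t+\sqrt{1+\sigma_e^2}\,W_t$. Write $\langle\cdot,\cdot\rangle$ for the corresponding expectation, integrated over $[0,T]$. Put $a=1+\chi$ and $a'=1+\chi'$. In the limit, $\mathsf J$ maps a perturbation $(v,u,e)$ to the following three linear forms in the test functions $(\hat v,\hat u,\hat e)$:
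\begin{gather*}
\tfrac12\big\langle\hat e(a)-\hat e(a'),\,(\cL^a-\cL^{a'})u-e(a)+e(a')\big\rangle,\\
\big\langle\hat u,\,\cL^au-e(a)+e(1)+\partial_aB^*(1)v\big\rangle,\qquad\big\langle\hat v,\,(1,g^*)\cdot\partial_ae(1)+u_2-v\big\rangle .
\end{gather*}
Here $u=(u_1,u_2)$ and $\partial_aB^*(1)=(-g^*,1)$. We compute the sign of the determinant by block elimination.

The $e$-block is negative definite. Eliminating it gives $e=au_x+\frac12a^2u_{xx}$, which belongs to the class. The second form becomes $\langle\hat u,\cL^1u+\partial_aB^*(1)v\rangle$. The reduced matrix is continuous at $\sigma_e=0$, so it suffices to study it there.

At $\sigma_e=0$, the identity \eqref{eq:coer} gives $-\langle u,\cL^1u\rangle\ge\frac12\langle u_x,u_x\rangle\ge0$. If $u$ lies in the kernel of the $u$-block, then $u_x=0$. Testing with $\hat u=(T-t)\partial_tu\in\mathcal U$ then gives $u=0$. The negative of this block is thus nonsingular with a positive semidefinite symmetric part, so its determinant is positive.

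It remains to eliminate $u$. The solution of $\cL^1u+\partial_aB^*(1)v=0$ with $u(T,\cdot)=0$ is the derivative of $U^{1+\epsilon v}$ at $\epsilon=0$. It lies in $\mathcal U$, because the source belongs to $\mathcal P^2$. The last Schur complement is therefore the Jacobian $-H$ of the exact direction $D_0$. Hence $\det(-\mathsf J)$ has the sign of $\det H$, which is negative by the proof of Theorem \ref{thm:mv}(i).
\end{proof}

\end{document}
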